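\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\close}{\mathrm{close}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\topsym}{\mathrm{top}}

\title{Computable Explanations for Context-free Hyperproperties}
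\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperVPA extends visibly pushdown automata by trace quantifiers. Its model-checking problem is decidable if the first quantifier block controls the stack height. For such formulas, we ask whether satisfaction by a finite transition system is witnessed by \emph{computable} Skolem functions. For HyperLTL, this question is decidable for every quantifier prefix.

We show that it remains decidable if the first block is existential, if there are at most three blocks, or if the first two blocks determine which symbols are pushed (e.g., if there is only one stack symbol). In these cases, continuous Skolem functions can be replaced by computable ones, and in the first case even by finite-state ones.

In contrast, for the prefix $\forall\exists\forall\exists$ and two stack symbols, the existence of computable Skolem functions is $\Pi^1_1$-complete and the existence of continuous ones is $\Sigma^1_2$-complete, even if the system is known to satisfy the formula. This locates the decidability border among all quantifier fragments with first-block control.
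\end{abstract}

\section{Introduction}

Hyperproperties~\cite{CS10} relate several executions of a system, as is required to specify information flow. They are typically expressed by quantifying over traces, as in HyperLTL~\cite{CFK14}. Kuske, Winter, and Zimmermann~\cite{KWZ26} recently introduced HyperVPA, in which the quantifiers are followed by a visibly pushdown automaton. They proved that model-checking is decidable for the fragments $\Sigma_{n,1}$ and $\Pi_{n,1}$, which have $n$ quantifier blocks, the first of which controls the stack height. It is undecidable if a later block is in control.

A model-checker should also justify its verdict. An \emph{explanation} for the satisfaction of a formula is a tuple of Skolem functions for its existential variables. For $\Pi_{2,1}$, explanations can be implemented by pushdown transducers with lookahead~\cite{KWZ26}. However, this lookahead answers questions about the infinite future of the input, so such a transducer cannot be run on traces that arrive letter by letter. Sometimes this is unavoidable: if the first letter of a witness has to say whether the input contains an $a$, then no machine can produce it. This leads to our question:
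\begin{quote}
For which of the fragments with decidable model-checking can one decide whether there is an explanation that a Turing machine can execute?
\end{quote}

The following results are closest to this question.
\begin{itemize}
\item Winter and Zimmermann~\cite{WZ24} introduced computable explanations for HyperLTL. They showed that their existence is decidable for every quantifier prefix and that finite-state transducers with bounded delay suffice. Their proof combines $\omega$-regular delay games~\cite{HKT12,KZ16,FW21} with games of hierarchical information~\cite{PR79,PR90}.

\item Fridman, L\"oding, and Zimmermann~\cite{FLZ11} showed that delay games with visibly pushdown winning conditions are undecidable. In their construction, the output player controls the stack, which first-block control rules out. Without delay, two-player visibly pushdown games are decidable~\cite{LMS04}.

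\item Hiding the stack from a player is a known source of undecidability, e.g., in pushdown module checking~\cite{ALMSV13}. Maubert, Murano, and Serre~\cite{MMS20} obtained decidability for pushdown games with hierarchical information if every player sees the stack content. Their players have no lookahead.
\end{itemize}

\subparagraph*{Our Contribution.}
We answer the question for all fragments $\Sigma_{n,1}$ and $\Pi_{n,1}$. Model-checking treats these two families symmetrically, but explanations do not:
\begin{center}
\begin{tabular}{lll}
\hline
Formulas & Computable explanation? & Continuous explanation?\\
\hline
$\Sigma_{n,1}$, all $n$ & decidable & same answer\\
$\Pi_{n,1}$, $n\le 3$ & decidable & same answer\\
$\Pi_{n,1}$ with public stack, all $n$ & decidable & same answer\\
$\Pi_{n,1}$, $n\ge 4$ & $\Pi^1_1$-complete & $\Sigma^1_2$-complete\\
\hline
\end{tabular}
\end{center}
Here, the stack is \emph{public} if the first two blocks determine the pushed symbols. This covers nondeterministic automata with a single stack symbol and thus generalizes the decidability result for HyperLTL. The lower bounds need only two stack symbols and hold for formulas that the system satisfies.

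The last row follows from a stronger statement: every $\Pi^1_1$ class of infinite words is encoded by the continuous explanations of a satisfied $\forall\exists\forall\exists$ formula. Hence, there is a formula that has continuous explanations but no computable one. We also show that the lookahead needed by computable explanations in $\Pi_{4,1}$ can exceed any given computable function. Neither happens for HyperLTL.

The main tool for decidability is a lemma that eliminates the two innermost blocks while preserving continuous explanations. It applies whenever there are infinitely many positions, independent of the universal traces, below whose stack height the run never drops. If the first block is existential, such positions exist. If it is universal, it can postpone a return until the inner Skolem function has committed to its output, and our lower bound exploits precisely this.

\section{Preliminaries}

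\subparagraph*{Traces and Transition Systems.}
Alphabets are finite and nonempty. Positions of a word~$w$ start at $0$, and $w[i,j)$ is the infix from position $i$ to position $j-1$. We identify a tuple of words of equal length with the corresponding word over the product alphabet. A transition system~$\tsys$ is a finite vertex-labeled graph without dead ends and with a nonempty set of initial vertices. The set~$L(\tsys)$ of its traces contains the labelings of the infinite paths that start in an initial vertex. It is closed and $\omega$-regular.

\subparagraph*{Visibly Pushdown Automata.}
Fix an alphabet that is partitioned into calls, returns, and skips. An $\omega$-VPA~$\aut$ is a nondeterministic B\"uchi automaton with states~$Q$, initial state~$q_I$, and a stack over an alphabet~$\Gamma$ with an additional bottom symbol~$\bot$. It pushes one symbol on a call, pops one on a return (unless the top symbol is $\bot$), and leaves the stack unchanged on a skip. As in~\cite{KWZ26}, every transition may inspect the top symbol. The languages of $\omega$-VPA are called $\omega$-VPL. A language or automaton over a product alphabet is \emph{controlled} by some components if these determine whether a letter is a call, a return, or a skip.

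Each return is \emph{matched} with the latest earlier call that is not yet matched, if there is one. The unmatched calls of a finite word are \emph{pending}. A \emph{hump} is an infix leading from a call to its matching return. Every word factorizes into \emph{items}, namely its maximal humps and the single letters outside of humps. A position~$i$ of an infinite word is a \emph{step} if no call before $i$ is matched at or after $i$. Thus, the steps are the positions at which items begin.

\begin{proposition}[\cite{AM04,CG77,GTW02}]\label{prop:known}\hfill
\begin{enumerate}
\item For a fixed partition, the $\omega$-VPL are effectively the languages definable in monadic second-order logic (MSO) with the matching relation. In particular, they are effectively closed under Boolean operations and under projecting away components, provided the remaining ones are in control.
\item Emptiness of $\omega$-VPL is decidable. For a nonempty one, an ultimately periodic element can be computed.
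\item B\"uchi automata can be translated into deterministic parity automata. The winner of a parity game on an arbitrary graph has a positional winning strategy. For games on finite graphs with $\omega$-regular winning conditions, the winner and a finite-state winning strategy can be computed.
\end{enumerate}
\end{proposition}

\subparagraph*{Profiles.}
A \emph{head} of $\aut$ is a pair in $H=Q\times(\Gamma\cup\{\bot\})$. The \emph{profile}~$[w]$ of a finite word~$w$ contains $((q,A),b,(q',A'))\in H\times\{0,1\}\times H$ if there is a run on $w$ that
\begin{itemize}
\item starts in state $q$ with stack $\bot A$ (with stack $\bot$ if $A=\bot$) and never pops this $A$,
\item ends in state $q'$ with top symbol $A'$, and
\item enters an accepting state by one of its transitions if and only if $b=1$.
\end{itemize}
The subsets of $H\times\{0,1\}\times H$ form a finite monoid~$N$ with identity $1=[\varepsilon]$: compose the relations and take the maximum of the bits. Let $\Acc\subseteq N^\omega$ be the $\omega$-regular set of those $\nu_0\nu_1\cdots$ for which there are triples $(h_i,b_i,h_{i+1})\in\nu_i$ with $h_0=(q_I,\bot)$ and infinitely many $b_i=1$. A run that never pops a given symbol does not depend on the stack below it. Hence, we have the following standard facts.
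\begin{description}
\item[(P1)] If no return of $w'$ matches a call of $w$, then $[ww']=[w][w']$.
\item[(P2)] There is a computable function~$\cl$ with $[wr]=\cl([w],r)$ whenever $wr$ is a hump with last letter~$r$. Indeed, $[w]$ records the top symbols before and after $w$, and $r$ pops the latter and exposes the former.
\item[(P3)] If $w=w_0w_1\cdots$ is cut at steps into finite, possibly empty, factors, then $w\in L(\aut)$ if and only if the sequence $[w_0],[w_1],\ldots$ is in $\Acc$.
\end{description}

\subparagraph*{HyperVPA.}
A formula has the form $\phi=Q_0\pi_0.\ldots Q_{k-1}\pi_{k-1}.\ \aut$, where the $Q_i$ are quantifiers and $\aut$ is an $\omega$-VPA over $\Sigma^k$. We write $\tsys\models\phi$ if it is true when the variables range over $L(\tsys)$ and $\aut$ is read as ``$\aut$ accepts $(\pi_0,\ldots,\pi_{k-1})$''. The fragment $\Sigma_{n,1}$ ($\Pi_{n,1}$) contains the formulas with $n$ alternating quantifier blocks, the first of which is existential (universal) and controls $\aut$. A formula has a \emph{public stack} if the symbol pushed by a transition is a function of the letters it reads from the first two blocks.

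\section{Computable Explanations for HyperVPA}

In this section, we state our results and prove them, except for the base case of the decidability proof, which is treated in Section~\ref{sec:game}.

\subsection{Problem Statement}

An \emph{explanation} for $\tsys$ and $\phi$ assigns to each existential variable a function that maps the traces of the preceding universal variables to a trace of $\tsys$, such that $\aut$ accepts every resulting tuple. So, an explanation exists if and only if $\tsys\models\phi$. A function on infinite words is
\begin{itemize}
\item \emph{continuous} if each finite prefix of the output is determined by a finite prefix of the input,
\item \emph{causal} if the $i$-th output letter is determined by the input up to position~$i$,
\item \emph{computable} if a Turing machine reading the input writes the output to a one-way tape, and
\item \emph{finite-state} if, for some $d$, a deterministic finite automaton with output produces the $i$-th output letter upon reading the $(i+d)$-th input letter.
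\end{itemize}
An explanation has one of these properties if all its functions do. We treat a function without arguments as a function over a one-letter input alphabet. It is finite-state if and only if its value is ultimately periodic. Finite-state functions are computable, and computable functions are continuous. All our domains are compact, so continuous functions are uniformly continuous.

\begin{theorem}\label{thm:dec}
Given $\tsys$ and a formula $\phi$ in $\Sigma_{n,1}$ or $\Pi_{n,1}$, it is decidable whether they have a computable explanation, provided that
\begin{enumerate}
\item\label{it:sigma} $\phi$ is in $\Sigma_{n,1}$, or
\item\label{it:three} $n\le3$, or
\item\label{it:public} $\phi$ has a public stack.
\end{enumerate}
In each case, if there is a continuous explanation, then a computable one can be constructed. In Case~\ref{it:sigma}, it can be chosen finite-state.
\end{theorem}

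\begin{theorem}\label{thm:undec}
Let $n\ge4$. For $\Pi_{n,1}$ formulas, the existence of a computable explanation is $\Pi^1_1$-complete. The existence of a continuous explanation and the existence of a causal one are $\Sigma^1_2$-complete. The lower bounds hold for instances with $\tsys\models\phi$ and two stack symbols.
\end{theorem}

A \emph{counterexample} is an explanation for the negated formula. Negation effectively swaps $\Sigma_{n,1}$ and $\Pi_{n,1}$~\cite{KWZ26}, so we also obtain the dual classification.

\begin{corollary}
The existence of computable counterexamples is decidable for all $\Pi_{n,1}$ and for $\Sigma_{n,1}$ with $n\le3$. It is $\Pi^1_1$-complete for $\Sigma_{n,1}$ with $n\ge4$.
\end{corollary}

It is convenient to get rid of $\tsys$. A \emph{specification} is an expression $Q_1x_1\ldots Q_nx_n.\ L$ with alternating quantifiers, where each $x_i$ ranges over all of $X_i^\omega$ for an alphabet~$X_i$, and $L$ is an $\omega$-VPL controlled by $X_1$. Explanations are defined as before.

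\begin{remark}\label{rem:normal}\upshape
Given $\tsys$ and $\phi$, merge each block into one variable and let $L$ express the following: if all universal components are traces of $\tsys$, then so are all existential ones and $\aut$ accepts. An explanation for this specification restricts to one for $\tsys$ and $\phi$. Conversely, an explanation for $\tsys$ and $\phi$ extends to the specification by first applying a finite-state retraction onto $L(\tsys)$. It copies each letter that keeps its output a prefix of a trace, and otherwise outputs the least letter that does. Both translations preserve continuity and computability, and restriction preserves being finite-state.

In the other direction, a specification yields a formula with one variable per block. Take $\Sigma=X_1\times\cdots\times X_n$ and $L(\tsys)=\Sigma^\omega$, and let the automaton read only the $i$-th component of the $i$-th trace. Explanations translate back and forth by projecting and by padding with fixed letters, which preserves all four properties above.
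\end{remark}

\subsection{Fragments with a Decidable Explanation Problem}

We remove the quantifiers from the inside out. Eliminating them as in the model-checking algorithm does not work, as this forgets whether the inner witnesses depend continuously on the outer traces. Instead, the preceding existential variable announces rules that tell the inner one how to react. Folding a better-informed player into a less-informed one is the classical approach to hierarchical information~\cite{PR79,PR90}, and staying one segment behind the input is the classical approach to delay~\cite{HKT12,KZ16}.

\begin{lemma}\label{lem:elim}
Let $L\subseteq(P\times U\times V)^\omega$ be an $\omega$-VPL controlled by $P$. One can compute an alphabet~$S$ and an $\omega$-VPL $L'\subseteq(P\times S)^\omega$, controlled by the same partition of $P$, such that the following holds for every alphabet $X$ and every continuous $p\colon X^\omega\to P^\omega$.
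\begin{enumerate}
\item If $s$ is continuous and $(p(x),s(x))\in L'$ for all $x$, then there is a continuous $g$ with $(p(x),u,g(x,u))\in L$ for all $x$ and $u$. If $p$ and $s$ are computable (finite-state), then so is $g$, effectively.
\item Conversely, if such a continuous $g$ exists and infinitely many positions are steps of all the words $p(x)$, then such a continuous $s$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ and $\Acc$ belong to an $\omega$-VPA for $L$. Fix a deterministic parity automaton for $\Acc$ with states~$Z$, initial state~$z_0$, and transition function~$\delta$. A \emph{rule} is a function $\sigma$ that maps each $z\in Z$ and nonempty $R,R'\subseteq N$ to some $\sigma(z,R,R')\in R$. Let $S$ consist of the rules and a blank.

Consider a word over $P\times S$ with rules $\sigma_0,\sigma_1,\ldots$ at positions $0=t_0<t_1<\cdots$ and blanks elsewhere. Let $p_i$ be the infix of its first component on $[t_i,t_{i+1})$. Given $u\in U^\omega$, cut it into infixes $u_i$ in the same way and define
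\begin{equation}\label{eq:run}
R_i=\{[(p_i,u_i,v)]\mid v\in V^{|p_i|}\},\qquad
\nu_i=\sigma_i(z_i,R_i,R_{i+1}),\qquad
z_{i+1}=\delta(z_i,\nu_i).
\end{equation}
Let $L'$ contain the words of this form in which every $t_i$ is a step and the run $z_0z_1\cdots$ is accepting for every $u$. That an infix has a given profile is expressible in MSO with matching, by quantifying over runs. Hence, so is the definition of $L'$, and $L'$ is effectively an $\omega$-VPL.

1.) Given $x$ and $u$, apply \eqref{eq:run} to $(p(x),s(x))$. Let $v_i$ be the lexicographically least word with $[(p_i,u_i,v_i)]=\nu_i$, and let $g(x,u)=v_0v_1\cdots$. By (P3), we have $(p(x),u,g(x,u))\in L$. As $v_i$ is computed from the first $t_{i+2}+1$ letters of $p(x)$, $s(x)$, and $u$, the function $g$ inherits continuity and computability.

If $s$ is finite-state, then the distances $t_{i+1}-t_i$ are bounded by a computable constant. Otherwise, its automaton would have a reachable cycle that outputs only blanks, and some $s(x)$ would contain only finitely many rules. So, it suffices to store $z_i$ and a bounded buffer, and $g$ is finite-state if $p$ is as well.

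2.) By uniform continuity, there are common steps $0=t_0<t_1<\cdots$ such that the first $t_i$ letters of $p(x)$ and of $g(x,u)$ depend only on the first $t_{i+1}$ letters of $x$ and $u$. Cut all words at these positions. Then, $p_i$ is determined by $x_0\cdots x_{i+1}$, and the $i$-th infix $v_i$ of $g(x,u)$ is determined by $x_0\cdots x_{i+1}$ and $u_0\cdots u_{i+1}$.

Consider the following parity game on an infinite graph. Falsifier starts by picking $x_0,x_1,x_2,u_0,u_1$, which leads to the vertex $(x_0x_1x_2,z_0,R_0,R_1)$. A vertex $(x_0\cdots x_{i+2},z,R,R')$ has the color of $z$. There, Verifier picks some $\nu\in R$. Then, Falsifier picks $x_{i+3}$ and $u_{i+2}$, which leads to $(x_0\cdots x_{i+3},\delta(z,\nu),R',R_{i+2})$. Note that $R_{i+2}$ is determined at this point.

By (P3), Verifier wins by remembering Falsifier's choices and picking $[(p_i,u_i,v_i)]$ in her $i$-th move. So, she has a positional winning strategy. Let $\sigma_i(z,R,R')$ be its choice at $(x_0\cdots x_{i+2},z,R,R')$, or any element of $R$ if there is none. Let $s(x)$ carry $\sigma_i$ at position $t_i$ and blanks elsewhere. Then, $s$ is continuous. For every $u$, the run~\eqref{eq:run} comes from a play that is consistent with the positional strategy, so it is accepting.
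\end{proof}

If the first block is universal, then repeated elimination ends with two blocks. This case is covered by the next lemma, which we prove in Section~\ref{sec:game}.

\begin{lemma}\label{lem:base}
It is decidable whether a specification $\forall x\exists y.\ L$ has a continuous explanation. If it does, then a computable one can be constructed.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
By Remark~\ref{rem:normal}, we can work with specifications. Whenever convenient, we append an existential variable over a one-letter alphabet.

\ref{it:sigma}.) Consider $\psi=\exists y_0\forall x_1\exists y_1\ldots\forall x_m\exists y_m.\ L$ with $m\ge1$. Apply Lemma~\ref{lem:elim} with $U$ and $V$ the alphabets of $x_m$ and $y_m$, and with $P$ the product of the other alphabets. Let $\psi'$ be obtained by dropping the last two quantifiers, replacing $y_{m-1}$ by the pair $(y_{m-1},s)$, and replacing $L$ by $L'$.

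Skolem functions for $y_0,\ldots,y_{m-1}$ induce a function~$p$ that maps $x=(x_1,\ldots,x_{m-1})$ to the tuple $(y_0,x_1,\ldots,y_{m-1})$. The steps of $p(x)$ are those of the fixed word~$y_0$. Hence, both parts of the lemma apply: a continuous explanation for $\psi$ yields one for $\psi'$, and a finite-state explanation for $\psi'$ yields one for $\psi$.

After $m$ such reductions, we reach a specification $\exists y.\ L^*$. If $\psi$ has a continuous explanation, then $L^*$ is nonempty. If $L^*$ is nonempty, then we can compute an ultimately periodic element, and from it a finite-state explanation for $\psi$. So, it suffices to test $L^*$ for emptiness.

\ref{it:three}.) Only universal first blocks remain. The specification $\forall x\exists y\forall u.\ L$ has the same explanations as $\forall x\exists y.\ \{(x,y)\mid (x,y,u)\in L\text{ for all }u\}$. This set is an $\omega$-VPL by Proposition~\ref{prop:known}, so Lemma~\ref{lem:base} applies.

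\ref{it:public}.) Consider $\psi=\forall x_1\exists y_1\ldots\forall x_m\exists y_m.\ L$, obtained from a formula with a public stack. For a tuple~$w$ of words, let $\topsym(w)(i)$ be the symbol pushed for the last pending call of $w[0,i)$, or $\bot$ if there is none. This is the top symbol at position $i$ in every run on $w$, and $\topsym(w)$ is a computable function of $x_1$ and $y_1$. A B\"uchi automaton that is given $\topsym(w)$ can simulate $\aut$. Hence, $L=\{w\mid(\topsym(w),w)\in\hat L\}$ for some $\omega$-regular~$\hat L$. Conversely, every language of this form is an $\omega$-VPL controlled by $x_1$.

If $m\ge2$, we apply Lemma~\ref{lem:elim} to $\hat L$, treating all letters as skips and including $\topsym(w)$ in the output of $p$. Now, every position is a step, and the resulting language $\hat L'$ is again $\omega$-regular. As before, this gives a specification $\psi'$ with two blocks fewer, whose language is $\{w\mid(\topsym(w),w)\in\hat L'\}$. A continuous explanation for $\psi$ yields one for $\psi'$, and a computable explanation for $\psi'$ yields one for $\psi$. We repeat this until $m=1$ and then apply Lemma~\ref{lem:base}.
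\end{proof}

\subsection{Fragments with an Undecidable Explanation Problem}

Now, consider $\forall x\exists y\forall u\exists v$. The Skolem function for $v$ knows everything that the one for $y$ knows. Still, continuity and the stack together make them behave like two provers who cannot communicate. While $x$ issues calls, $u$ asks a question, which is stored on the stack, and $v$ answers it. Then, $x$ waits until this answer is final. Afterwards, $x$ asks a second question while issuing returns, and $y$ answers it. Neither answer depends on the other question, but the automaton can compare the two questions letter by letter.

Checking a computation with two isolated players goes back to Peterson and Reif~\cite{PR79} and to Pnueli and Rosner~\cite{PR90}. Related uses of the stack appear in~\cite{ACM06,ALMSV13}. Here, the isolation is enforced against arbitrary finite lookahead, and continuity also ties the finite tests to one infinite input.

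We refer to~\cite{Rog67} for the analytical hierarchy. A class $\cls\subseteq\{0,1\}^\omega$ is $\Pi^1_1$ if and only if there is an oracle machine such that $\alpha\in\cls$ exactly if, for every $\gamma\in\nats^\omega$, the machine halts with oracles $\alpha$ and $\gamma$. We call the machine an index of $\cls$.

\begin{theorem}\label{thm:universal}
From an index of a $\Pi^1_1$ class $\cls$, one can compute a specification $\forall x\exists y\forall u\exists v.\ L$, given by an $\omega$-VPA with two stack symbols and a call letter $c$, such that
\begin{enumerate}
\item the specification is true,
\item every continuous explanation $(f,g)$ satisfies $f(c^\omega)\in\cls$, and
\item for every $\alpha\in\cls$, there is a causal explanation that is computable with oracle $\alpha$.
\end{enumerate}
\end{theorem}

We begin with the construction. Let $M$ be a deterministic Turing machine with one right-infinite tape, which never halts and never moves off the left end. Initially, the tape holds a pair $(\alpha,\beta)$ of infinite binary words. We choose $M$ such that
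\begin{equation}\label{eq:class}
\alpha\in\cls\iff\text{$M$ visits only finitely many cells on $(\alpha,\beta)$, for each $\beta$ with infinitely many $1$'s.}
\end{equation}
To this end, $M$ decodes $\beta=0^{\gamma(0)}10^{\gamma(1)}1\cdots$ and simulates the index of $\cls$. It visits a fresh cell after each simulated step and idles forever if the simulation halts.

Let $C$ consist of the tape symbols and of the pairs of a state and a tape symbol. A \emph{configuration} is a finite word over $C$ with exactly one such pair. It \emph{overflows} if $M$ moves off its right end in the next step. Otherwise, the configuration $q$ has a successor $\suc(q)$ of the same length. It is \emph{safe} if no overflowing configuration is reachable from it. Safety is decidable, and a non-overflowing configuration is safe if and only if its successor is. Also, a configuration with a safe prefix is safe.

Let $\init(\alpha,\beta)\in C^\omega$ describe the initial tape, state, and head position. Then, $M$ visits only finitely many cells on $(\alpha,\beta)$ if and only if $\init(\alpha,\beta)$ has a safe prefix.

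The alphabet of $x$ is $\{c,\#\}\cup C$, where $c$ is a call, $\#$ is a skip, and the letters of $C$ are returns. The alphabet of $u$ is $C$, and $y$ and $v$ are binary. We write $\rev$ for reversal. Let $L$ contain the tuples $(x,y,u,v)$ that satisfy both of the following conditions.
\begin{description}
\item[(L1)] If $x=c^\omega$ and $u=\init(y,\beta)$ for some $\beta$ with infinitely many $1$'s, then $v$ contains a $1$.
\item[(L2)] Suppose that $x=c^n\#^k\rev(q')\#^\omega$ with $n,k\ge1$ and $q'\in C^n$, and that $q=u[0,n)$ is a configuration. Let $a=1$ if $v[0,n)$ contains a $1$, and $a=0$ otherwise. Let $b=y(2n+k)$. If $q$ overflows, then $a=0$. If $q'=q$ or $q'=\suc(q)$, then $a=b$.
\end{description}

\begin{lemma}\label{lem:two}
$L$ is recognized by an $\omega$-VPA with two stack symbols.
\end{lemma}

\begin{proof}
(L1) is $\omega$-regular. For (L2), the shape of $x$ is checked with the states and with tests for $\bot$. The states also suffice to determine $a$ and $b$, whether $q$ is a configuration, and whether it overflows.

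It remains to verify, in case $a\ne b$, that $q'\ne q$ and that $q'\ne\suc(q)$ if the successor exists. The automaton guesses a witnessing position for each inequality. It pushes $1$ at these at most two positions and $0$ elsewhere. In its state, it stores their relative order and the corresponding letters of $q$ and $\suc(q)$. The latter is determined by three adjacent letters of $q$. The return that matches the call at position $i$ carries $q'(i)$, so the inequalities can be checked when the $1$'s are popped.
\end{proof}

The next lemma shows that a continuous explanation cannot cheat in the tests (L2).

\begin{lemma}\label{lem:test}
Let $f$ and $g$ be continuous such that $(x,f(x),u,g(x,u))$ satisfies (L2) for all $x$ and $u$. If $u[0,n)$ is a configuration and $g(c^n\#^\omega,u)[0,n)$ contains a $1$, then $u[0,n)$ is safe.
\end{lemma}

\begin{proof}
For $q\in C^n$, let $u_q$ be obtained from $u$ by replacing its first $n$ letters by $q$. Let $a(q)\in\{0,1\}$ indicate whether $g(c^n\#^\omega,u_q)[0,n)$ contains a $1$. As $g$ is continuous and $C^n$ is finite, there is a $k\ge1$ such that
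\[
g(x,u_q)[0,n)=g(c^n\#^\omega,u_q)[0,n)
\]
for all $q\in C^n$ and all $x$ that begin with $c^n\#^k$. For $q'\in C^n$, define $b(q')=f(c^n\#^k\rev(q')\#^\omega)(2n+k)$.

Let $q$ be a configuration of length $n$. Applying (L2) with $q'=q$ yields $a(q)=b(q)$, and $a(q)=0$ if $q$ overflows. If $q$ does not overflow, then applying it with $q'=\suc(q)$ yields $a(q)=b(\suc(q))=a(\suc(q))$. So, $a$ is constant along computations and is $0$ on overflowing configurations. As $a(u[0,n))=1$, this configuration is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
1.) Let $y=0^\omega$. Let $v=1^\omega$ if $x=c^\omega$, and $v=0^\omega$ otherwise. Then, (L1) holds, and (L2) holds with $a=b=0$.

2.) Let $\alpha=f(c^\omega)$, let $\beta$ have infinitely many $1$'s, and let $u=\init(\alpha,\beta)$. By (L1), we have $g(c^\omega,u)(i)=1$ for some $i$. By continuity, we have $g(c^n\#^\omega,u)(i)=1$ for some $n>i$. So, $u[0,n)$ is safe by Lemma~\ref{lem:test}. Now, \eqref{eq:class} yields $\alpha\in\cls$.

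3.) Let $g(x,u)(i)=1$ if and only if $u[0,i+1)$ is a safe configuration, and let
\[
f(x)(i)=\begin{cases}
\alpha(i)&\text{if }x[0,i+1)=c^{i+1},\\
1&\text{if }x[0,i+1)=c^n\#^k\rev(q')\#\text{ with $k\ge1$ and a safe configuration }q'\in C^n,\\
0&\text{otherwise.}
\end{cases}
\]
Both functions are causal and computable with oracle $\alpha$. (L1) follows from \eqref{eq:class}. In (L2), we have $a=1$ if and only if $q$ is safe, and $b=1$ if and only if $q'$ is a safe configuration. Hence, (L2) holds as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
By Remark~\ref{rem:normal} and by appending dummy blocks, Theorem~\ref{thm:universal} transfers to $\Pi_{n,1}$ for all $n\ge4$. The resulting instance has a continuous explanation if and only if it has a causal one, if and only if $\cls\ne\emptyset$. Nonemptiness of $\Pi^1_1$ classes is $\Sigma^1_2$-complete. Furthermore, the instance has a computable explanation if and only if $\cls$ has a computable element. Taking $\cls=\{\alpha\mid\vartheta\}$ for a $\Pi^1_1$ sentence $\vartheta$ shows that this is $\Pi^1_1$-hard.

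For the upper bounds, note that acceptance by $\aut$ is a $\Pi^1_1$ property, as it means that the complement automaton has no accepting run. A continuous function is coded by a monotone map on finite words, and totality and causality are arithmetical in the code. So, being the code of a continuous (or causal) explanation is $\Pi^1_1$. Quantifying existentially over codes gives $\Sigma^1_2$, and quantifying over Turing machines gives $\Pi^1_1$.
\end{proof}

\begin{remark}\upshape
The language $L$ is also recognized by an automaton that pushes the current letter of $u$ at each call. Thus, in the definition of a public stack, ``two blocks'' cannot be replaced by ``three blocks'' without losing decidability.
\end{remark}

There is a nonempty $\Pi^1_1$ class without hyperarithmetical elements~\cite{Rog67}. Hence, continuity and computability come apart.

\begin{corollary}
There are a transition system and a $\Pi_{4,1}$ formula that have a causal explanation, but no computable one, even with a hyperarithmetical oracle.
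\end{corollary}

Finally, even when computable explanations exist, they may have to read very far ahead.

\begin{corollary}
For every computable $\ell\colon\nats\to\nats$, there is a specification $\forall x\exists y\forall u\exists v.\ L$ with a computable explanation such that, for every continuous explanation $(f,g)$ and every $i$, the letter $g(x,u)(i)$ is not determined by the first $\ell(i)$ letters of $x$ and $u$.
\end{corollary}

\begin{proof}
Let $u_i=\init(0^\omega,0^i1^\omega)$. Choose $M$ such that, from $u_i$, it computes $n=\ell(i)+i+1$, visits cell~$n$, and then idles. Keep (L2) and replace (L1) by the $\omega$-regular condition ``if $x=c^\omega$ and $u=u_i$, then $v(i)=1$''. Every continuous explanation satisfies $g(c^\omega,u_i)(i)=1$. As $u_i[0,n)$ is not safe, Lemma~\ref{lem:test} yields $g(c^n\#^\omega,u_i)(i)=0$. This proves the lower bound.

For a computable explanation, let $n_i>i$ be minimal such that $u_i[0,n_i)$ is safe. Take $f$ and $g$ from the third part of the proof of Theorem~\ref{thm:universal}, with $\alpha=0^\omega$. In addition, set $g(x,u)(i)=1$ if $x$ begins with $c^{n_i}$ and $u$ begins with $u_i[0,n_i)$. In a test (L2), this happens only if $q$ has a safe prefix, so it does not change~$a$.
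\end{proof}

\section{A Game for \boldmath$\Pi_{2,1}$}\label{sec:game}

It remains to prove Lemma~\ref{lem:base}. Fix an $\omega$-VPL $L\subseteq(X\times Y)^\omega$ controlled by $X$, together with the monoid $N$ and the set $\Acc$ of an automaton for it. Here, steps cannot be recognized in finite time, so output may have to be produced inside a hump.

We construct a finite game in the style of Walukiewicz~\cite{Wal01} (see also~\cite{LMS04}): at each call, Verifier makes a claim about the situation at the matching return. Due to the delay, the output \emph{before} the call is not yet fixed at that time. But it will be fixed after at most two further output operations, so claims can be trees of depth two.

\subsection{Drafts and Their Types}

A \emph{draft} is a finite word over $X$ in which each position has a \emph{zone} in $\{0,1,2\}$, the zones are weakly increasing, and each position in zone~$0$ also carries a letter of $Y$. A single letter $a\in X$ is regarded as a draft in zone~$2$. A \emph{commit} on a draft $d$ is a word $v$ over $Y$ with one letter for each position in zone~$1$. The draft $d/v$ is obtained by attaching these letters, moving zone~$1$ to zone~$0$, and moving zone~$2$ to zone~$1$. A draft that is entirely in zone~$0$ only has the empty commit, which does not change it.

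A commit $v$ and a word $v'$ over $Y$ for zone~$2$ turn $d$ into a word over $X\times Y$. Assign to each item of this word the zone of its last position, and let $\nu_i$ be the product of the profiles of the items in zone~$i$. The value $\nu_1$ does not depend on $v'$. We call it the \emph{report} $\rep(d,v)$. Let $\opt(d,v)$ be the set of all triples $(\nu_0,\nu_1,\nu_2)$ obtained by varying $v'$, and let
\[
\tp(d)=\{\opt(d,v)\mid v\text{ is a commit on }d\}.
\]
In general, an \emph{option} is a nonempty set $O\subseteq N^3$ whose elements share their middle component $\rep(O)$, and a \emph{type} is a nonempty set of options. There are finitely many types. The definitions, (P1), and (P2) yield the following rules.
\begin{description}
\item[(T1)] If $ed$ is a draft and no return of $d$ matches a call of $e$, then $\rep(ed,vv')=\rep(e,v)\rep(d,v')$ for all commits $v$ on $e$ and $v'$ on $d$, and $\tp(ed)=\tp(e)\cdot\tp(d)$. Here, $\theta\cdot\theta'=\{OO'\mid O\in\theta,O'\in\theta'\}$, where $OO'$ is the set of componentwise products.
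\item[(T2)] $\tp(d/v)=\nxt(\opt(d,v))$, where $\nxt(O)=\{\{(\nu_0\nu_1,\nu_2,1)\}\mid(\nu_0,\nu_1,\nu_2)\in O\}$.
\item[(T3)] If $a\in X$ and $da$ is a hump, then $\tp(da)=\close(\tp(d),a)$, where
\[
\close(\theta,a)=\bigl\{\{(1,1,\cl(\nu_0\nu_1\nu_2,(a,b)))\mid(\nu_0,\nu_1,\nu_2)\in O,\ b\in Y\}\bigm| O\in\theta\bigr\}.
\]
\end{description}

\begin{lemma}\label{lem:reports}
Starting from the empty draft, perform infinitely many commits and append infinitely many drafts, each with its last position in zone~$2$, such that all intermediate results are drafts. Let $(x,y)$ be the limit, and assume that the appended drafts are the items of $x$. Then, $(x,y)\in L$ if and only if the sequence of reports is in $\Acc$.
\end{lemma}

\begin{proof}
Each item contributes to exactly one report, that of the second commit after it is appended. By (P1), the reports are the profiles of the factors of $(x,y)$ in a factorization at steps. Now, apply (P3).
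\end{proof}

\subsection{The Game}

A \emph{claim} $K$ has a rank in $\{0,1,2\}$, a set $\ok(K)$ of types, and a set of edges labeled by elements of $N$. A claim of rank~$0$ only has the edge $K\xrightarrow{1}K$. A claim of rank $i>0$ has an arbitrary set of edges $K\xrightarrow{\nu}K'$ to claims of rank $i-1$. We add a special claim $K_\bot$ of rank~$0$ for the empty stack. There are finitely many claims.

The game $\game$ maintains a pair $(K,\theta)$ of a claim and a type, initially $(K_\bot,\tp(\varepsilon))$. In a \emph{commit move}, Verifier picks an edge $K\xrightarrow{\nu}K'$ and an option $O\in\theta$. This changes the pair to $(K',\nxt(O))$ and reports $\nu\cdot\rep(O)$.

In each round, Verifier may first make one commit move. Then, Falsifier picks a letter $a\in X$.
\begin{enumerate}
\item If $a$ is a skip, or if $a$ is a return and $K=K_\bot$, then $\theta$ becomes $\theta\cdot\tp(a)$.
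\item If $a$ is a return and $K\ne K_\bot$, then the play ends. Verifier wins if and only if $\close(\theta,a)\in\ok(K)$.
\item If $a$ is a call, then Verifier picks a claim $J$ of rank~$2$, and Falsifier has two choices.
\begin{itemize}
\item He \emph{enters}. Then, the pair becomes $(J,\tp(a))$.
\item He \emph{challenges}. As long as $J$ has positive rank, he may pick an edge $J\xrightarrow{\nu}J'$. Then, $J$ becomes $J'$, and Verifier has to make a commit move on $(K,\theta)$ that reports $\nu$. He ends the challenge by picking some $\theta'\in\ok(J)$, and $\theta$ becomes $\theta\cdot\theta'$.
\end{itemize}
\end{enumerate}
A player who has to move but cannot loses. Verifier wins an infinite play if it has infinitely many reports and their sequence is in $\Acc$.

This is a game on a finite graph with an $\omega$-regular winning condition. By Proposition~\ref{prop:known}, the next two lemmas therefore imply Lemma~\ref{lem:base}.

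\subsection{Soundness}

\begin{lemma}
From a finite-state winning strategy for Verifier in $\game$, one can construct a computable explanation for $\forall x\exists y.\ L$.
\end{lemma}

\begin{proof}
Our machine stores a draft of the input read so far. It is split as $d_0d_1\cdots d_k$, where $d_1,\ldots,d_k$ begin at the $k$ pending calls. The machine also stores play prefixes $\rho_0,\ldots,\rho_k$ that are consistent with the strategy. Before each letter is processed, the following invariants hold.
\begin{description}
\item[(I1)] The current pair of $\rho_j$ is $(K_j,\tp(d_j))$, where $K_j=K_\bot$ if and only if $j=0$. The prefix $\rho_k$ is at the beginning of a round.
\item[(I2)] For $j<k$, the prefix $\rho_j$ is inside a challenge with $J=K_{j+1}$ and with Falsifier to move.
\item[(I3)] All zones in $d_0\cdots d_{j-1}$ are at most the rank of $K_j$.
\end{description}
Initially, $k=0$, and $d_0$ and $\rho_0$ are empty.

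First, suppose that the strategy begins the round in $\rho_k$ with a commit move. This move uses an edge of $K_k$. If $K_k$ has positive rank, we let Falsifier pick this edge in $\rho_{k-1}$. As the strategy is winning, it answers with a commit move, which uses an edge of $K_{k-1}$. We continue downwards until the edge used is the loop of a claim of rank~$0$, say in $\rho_\ell$.

For $\ell\le j\le k$, let $v_j$ be the least commit on $d_j$ such that $\opt(d_j,v_j)$ is the option picked in $\rho_j$. By (I3), $d_0\cdots d_{\ell-1}$ is in zone~$0$, so $v_\ell\cdots v_k$ is a commit on the whole draft. The machine performs it and writes it to the output. The pairs are updated correctly by (T2), and the ranks in (I3) decrease together with the zones. Moreover,
\begin{equation}\label{eq:report}
\text{the move in $\rho_j$ reports }\rep(d_0\cdots d_j,\,v_\ell\cdots v_j)\qquad\text{for }\ell\le j\le k.
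\end{equation}
This follows from (T1) by induction on $j$, since the edge used in $\rho_\ell$ is labeled by $1$ and the edge used in $\rho_{j+1}$ is labeled by the report in $\rho_j$.

Next, whether or not there was a commit move, the machine reads a letter $a$ and lets Falsifier play it in $\rho_k$.
\begin{itemize}
\item If $a$ is a skip, or a return with $k=0$, it appends $a$ to $d_k$.
\item If $a$ is a call, the strategy picks a claim. Let $\rho_{k+1}$ be the continuation in which Falsifier enters, and let $\rho_k$ be the one in which he challenges. Set $d_{k+1}=a$ and increment $k$.
\item If $a$ is a return and $k>0$, then $\rho_k$ ends and is won by Verifier. So, $\tp(d_ka)\in\ok(K_k)$ by (T3). Let Falsifier end the challenge in $\rho_{k-1}$ with this type, replace $d_{k-1}$ by $d_{k-1}d_ka$, and decrement $k$.
\end{itemize}
In each case, the invariants are restored, using (T1) for the types.

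Now, fix an input $x$ and consider the topmost prefix at the steps of $x$. From one step to the next, it is extended by one round, in which Falsifier enters if the item is an unmatched call and challenges if it is a hump. The limit is an infinite play~$\rho$ that is consistent with the strategy, and hence won by Verifier.

Consider the part of the stored draft that consists of the items of $x$ completed so far. By \eqref{eq:report}, each commit move of $\rho$ corresponds to a commit on this part with the same report. Every other commit of the machine occurs while this part is in zone~$0$, and leaves it unchanged. As $\rho$ has infinitely many reports, the machine outputs an infinite word $y$, and Lemma~\ref{lem:reports} yields $(x,y)\in L$.
\end{proof}

\subsection{Completeness}

\begin{lemma}
If $\forall x\exists y.\ L$ has a continuous explanation, then Verifier wins $\game$.
\end{lemma}

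\begin{proof}
Let $f$ be such an explanation. Pick $0=t_0<t_1<\cdots$ such that, for $j\ge1$, the first $t_{j-1}$ letters of $f(x)$ depend only on the first $t_j$ letters of $x$. Consider the process that starts with the empty draft and appends letters one at a time. Whenever the length is $t_j$ with $j\ge1$, a commit is \emph{due} before the next letter, namely the letters that $f$ prescribes for zone~$1$. These are determined, as zone~$1$ ends before position $t_{j-1}$. A draft is \emph{faithful} if it is empty or arises in this process directly after a letter has been appended.

For a draft $e$ whose zones are at most $i$, we define a claim $J_i(e)\neq K_\bot$ of rank $i$ by
\[
\ok(J_i(e))=\{\tp(h)\mid h\text{ is a hump and $eh$ is a faithful draft}\}
\]
and, if $i>0$, by the edges $J_i(e)\xrightarrow{\rep(e,v)}J_{i-1}(e/v)$ for all commits $v$ on $e$.

Verifier maintains a draft $ed$, which is faithful at the beginning of each round, such that the current pair $(K,\theta)$ satisfies $\theta=\tp(d)$ and one of the following:
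\begin{itemize}
\item $K=K_\bot$, $e$ is empty, and $d$ has no pending call.
\item $K=J_i(e)$ for some $i$, and $d$ is a call followed by skips and humps.
\end{itemize}
She can mirror every commit $vv'$ on $ed$ by a commit move: she picks the edge for $v$ (the loop, if $K$ has rank~$0$) and the option $\opt(d,v')$. By (T1) and (T2), this move has the same report and preserves the relation between the draft and the pair.

At the beginning of a round, she performs and mirrors the commit that is due, if there is one. Afterwards, $eda$ is faithful for every letter $a$. She reacts to Falsifier's letter $a$ as follows.
\begin{enumerate}
\item If $a$ is a skip, or a return with $K=K_\bot$, she replaces $d$ by $da$.
\item If $a$ is a return and $K=J_i(e)$, then $da$ is a hump. Hence, $\close(\theta,a)=\tp(da)\in\ok(K)$, and she wins.
\item If $a$ is a call, she picks $J_2(ed)$. If Falsifier enters, she replaces $(e,d)$ by $(ed,a)$.

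If he challenges, she ensures that $J$ always has the form $J_i(ed)$. Each edge that he picks stems from some commit on $ed$, which she performs and mirrors. This yields the required report. If he ends the challenge with $\theta'$, then $\theta'=\tp(h)$ for a hump $h$ such that $edh$ is faithful. She replaces $d$ by $dh$.
\end{enumerate}
So, she never loses a finite play.

In an infinite play, each round appends a letter or a hump whose last position is in zone~$2$, and entered calls are never matched. Hence, the appended drafts are the items of the limit input~$x$. The drafts at the beginnings of the rounds are faithful and grow without bound. Thus, every position eventually reaches zone~$0$, which requires infinitely many commits, and the limit output is $f(x)$. As $(x,f(x))\in L$, Lemma~\ref{lem:reports} shows that Verifier wins.
\end{proof}

\section{Conclusion}

We have determined for which of the fragments $\Sigma_{n,1}$ and $\Pi_{n,1}$ the existence of computable explanations is decidable: for all $\Sigma_{n,1}$, and for $\Pi_{n,1}$ exactly if $n\le3$. For longer prefixes, a public stack restores decidability. Thus, model-checking only requires that the first block controls the \emph{height} of the stack, while for computable explanations it also matters who knows its \emph{content}.

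Kuske, Winter, and Zimmermann~\cite{KWZ26} propose to extend their prophecy-based games to more alternations. For HyperLTL, such an extension reduces to games with hierarchical information~\cite{WZ25}. Causal explanations for $\Pi_{4,1}$ are the winning strategies in games of this kind with a visibly pushdown winning condition and a stack height that both cooperating players observe. By Theorem~\ref{thm:undec}, these games are undecidable. So, an extension along these lines would have to exploit the special form of its prophecies.

We have not determined the complexity of the decidable cases. Another open question is whether one can decide the existence of explanations implemented by finite-state transducers for $\Pi_{2,1}$.

\end{document}
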